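# Sharp Error Bounds for Relaxed Supervision with Weakly Dependent Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed supervision replaces $k$ hard constraints between a latent variable and an observed output by penalties. Steinhardt and Liang showed that, with a common penalty $b$, the population minimizer of the relaxed loss has error at most $L^*/(1-e^{-b})$, where $L^*$ is the best unrelaxed log-loss. They asked for assumptions that give a better bound. We answer this question for the same estimator.

Suppose that the latent variable ranges over a finite product space, and that any two values of one coordinate can be distinguished by at most $\Delta$ constraints. Suppose also that the best model has susceptibility (a sum over self-avoiding walks in its factor graph) at most $\chi$. Then the error is at most $\frac{1-e^{-\chi\Delta b}}{1-e^{-b}}L^*\le\chi\Delta L^*$. If the learned model also has susceptibility at most $\chi$, even the expected *number* of violated constraints is at most $\chi\Delta L^*$, for every $b$ and $k$. Both constants are optimal for integer $\chi$. For pairwise models of maximum degree $d\ge3$ and edge strength at most $\rho$, with $\Delta=1$, we find an exact threshold. A factor bounded uniformly in $b$ is possible if $(d-1)\rho<1$. Otherwise the original factor is worst-case optimal at every $b$.

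## 1 Introduction

Consider a learner that maps an input $x$ to a latent structure $z$ but observes only $y=f(z)$. Conditioning on $f(z)=y$ can be hard even when the model of $z$ is simple. Steinhardt and Liang [17] split this condition into $k$ constraints and charge a penalty $\beta_j$ for violating the $j$th. Small penalties make their rejection sampler cheaper, but also change what is learned. Their Proposition 3.1 bounds the damage: the minimizer $\theta^*_\beta$ of the relaxed loss satisfies

$$\mathbb E_{p^*}\big[1-p_{\theta^*_\beta}(y\mid x)\big]\le\frac{L^*}{1-e^{-\beta_{\min}}}.\tag{1}$$

This guarantee diverges as the penalties shrink. It is also vacuous once $L^*\ge1$, although a model of long outputs may then still satisfy nearly every constraint. The authors of [17, Appendix B.1] ask which assumptions permit a better bound.

We show that both weaknesses are governed by two quantities. The *sensitivity* $\Delta$ counts the constraints that can distinguish two values of one latent coordinate. The *susceptibility* $\chi$ measures dependence among the coordinates. Our main result (Theorem 3.1) has a smaller constant than (1) for every model on a finite latent space and all finite positive penalties. For equal penalties and families of susceptibility at most $\chi$, it bounds the expected number of violated constraints by $\chi\Delta L^*$, whatever the penalty. In the unordered translation task of [17], with independent latent words and equal penalties, the error is at most $L^*$. We also prove matching lower bounds and locate the interaction strength at which (1) becomes tight on bounded-degree graphs (Section 3.3).

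**Related work.** Later work on indirect supervision studies moment estimators [16] and conditions for learnability [18, 19]. We know of no published sharpening of (1).

Our main tool is a subadditivity inequality for relative entropy, of the kind that is dual to Brascamp–Lieb inequalities [7]. For coordinate blocks of a product measure it is Finner's inequality [10], closely related to tail bounds for read-$k$ families [12]. For single coordinates it is entropic independence [1]. Approximate Shearer inequalities for spin systems [4, 14] are also related, but applied directly they give a constant of order $k$ here.

We prove the version we need from scratch. The idea of controlling entropy through Lipschitz constants of log-densities comes from Caputo, Münch and Salez [5] and Caputo and Salez [6]. We replace their coupling hypothesis by a self-avoiding-walk recursion in the style of Fisher [11] and Weitz [20], using Birkhoff's contraction coefficient [2].

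## 2 Framework

We use the setting of [17, Section 3], in which every constraint is relaxed. Data $(x,y)$ are drawn from $p^*$. The models $p_\theta(z\mid x)$, $\theta\in\Theta$, form an arbitrary family on a finite set $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_n$, whose coordinates we call *sites*. The map $f:\mathcal Z\to\mathcal Y$ is non-constant. Given projections $\pi_1,\dots,\pi_k$ that together determine $y$, put

$$\mathbb S_j(z,y)=\mathbb I[\pi_j(f(z))=\pi_j(y)],\qquad \mathbb S=\prod_j\mathbb S_j,\qquad V_\beta=\sum_j\beta_j(1-\mathbb S_j),$$

where $\beta\in(0,\infty)^k$. For a distribution $P$ on $\mathcal Z$, the relaxed and exact losses are

$$\ell_\beta(P,y)=-\log\mathbb E_{z\sim P}\big[e^{-V_\beta(z,y)}\big],\qquad \ell_\infty(P,y)=-\log P[f(z)=y].$$

Let $\theta^*_\beta$ minimize $\mathcal L_\beta(\theta)=\mathbb E_{p^*}[\ell_\beta(p_\theta(\cdot\mid x),y)]$. This differs from the objective $L(\theta,\beta)$ of [17] only by a term $A(\beta)$ that does not involve $\theta$. Let $\theta^*$ minimize the expected exact loss, with value $L^*<\infty$. We assume that these minimizers exist. The overall and per-constraint errors are

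$$\operatorname{err}(\theta)=\mathbb P[\neg\mathbb S(z,y)],\qquad \operatorname{err}_j(\theta)=\mathbb P[\neg\mathbb S_j(z,y)],$$

where $(x,y)\sim p^*$ and $z\sim p_\theta(\cdot\mid x)$. The left side of (1) is $\operatorname{err}(\theta^*_\beta)$.

**Definition 2.1 (sensitivity).** Constraint $j$ *separates* $s,t\in\mathcal Z_i$ if $\pi_j(f(s,z_{-i}))\ne\pi_j(f(t,z_{-i}))$ for some setting $z_{-i}$ of the other sites. For weights $w\ge0$, let

$$\Delta(w)=\max_i\ \max_{s,t\in\mathcal Z_i}\ \sum_{j\text{ separating }s,t}w_j,\qquad \Delta=\Delta(1,\dots,1).$$

Let $\delta(\beta)$ be the least value of $V_\beta(z,f(z'))$ over pairs with $f(z)\ne f(z')$.

Some single-site change alters $f$, so $\beta_{\min}\le\delta(\beta)\le\Delta(\beta)\le\|\beta\|_1$. If $\mathcal Z$ varies with $x$, we take the largest $\Delta(\cdot)$ and the smallest $\delta(\cdot)$.

**Example 2.2 (sensitivity).** If at most $r$ constraints depend on each site, then $\Delta\le r$, however many sites each constraint involves. In unordered translation [17], $y$ is the multiset of the words $z_1,\dots,z_n$, and $\pi_j$ counts word $j$. Every constraint depends on every site, but only the counts of $s$ and $t$ separate $s,t$. Hence $\Delta=2$. Distinct multisets of equal size differ in at least two counts, so a common penalty $b$ gives $\delta(\beta)=2b$.

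To measure dependence, write a distribution as a factor graph:

$$P(z)\propto\prod_{i=1}^n u_i(z_i)\,\exp\Big(\sum_F J_F(z_F)\Big).\tag{2}$$

Here the unary weights $u_i$ are non-negative, each $F$ is a set of at least two sites, and each interaction $J_F$ is real-valued. We write $\operatorname{osc}(h)=\max h-\min h$.

**Definition 2.3 (susceptibility).** For $i\in F$ and $v\ne i$, set

$$D_{F,i}=\max_{s,t\in\mathcal Z_i}\operatorname{osc}\big(J_F(s,\cdot)-J_F(t,\cdot)\big),\qquad \rho_{iv}=\sum_{F\ni i,v}\tanh(D_{F,i}/4).$$

We say that $P$ has *susceptibility at most $\chi$* if it has a representation (2) such that, for every site $i$,

$$\sum_{r\ge0}\ \sum_{\substack{v_0=i,\,v_1,\dots,v_r\\ \text{distinct}}}\ \prod_{l=1}^r\rho_{v_{l-1}v_l}\le\chi.\tag{3}$$

The term $r=0$ equals $1$. A parameter $\theta$ has susceptibility at most $\chi$ if every $p_\theta(\cdot\mid x)$ does.

The unary weights do not appear in (3). In particular, conditioning on a product set preserves the bound $\chi$.

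**Example 2.4 (susceptibility).**

- Independent sites have $\chi=1$. So does any model, if all of $z$ is treated as one site.
- Consider a pairwise model of maximum degree $d$ in which each edge has *strength* $\tanh(D_{F,i}/4)\le\rho$. At most $d(d-1)^{r-1}$ self-avoiding walks of length $r\ge1$ leave a site. When $(d-1)\rho<1$, we may therefore take
$$\chi=\chi_{d,\rho}\stackrel{\text{def}}{=}\frac{1+\rho}{1-(d-1)\rho}.$$
- A linear-chain conditional random field with transition scores in $[-J,J]$ has $d=2$ and $\rho=\tanh J$. It thus has susceptibility at most $e^{2J}$, for any length, vocabulary and emission scores.

Not being separated by $j$ is an equivalence relation on $\mathcal Z_i$. Let $a_{ij}(s)$ be the class of $s$, and call $a_j(z)=(a_{1j}(z_1),\dots,a_{nj}(z_n))$ the *view* of constraint $j$. Changing one site at a time shows that $\pi_j(f(z))$ is a function of $a_j(z)$. Write $P_j$ for the law of $a_j(z)$ under $P$. The next result says that moving many views at once is expensive.

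**Proposition 2.5.** *If $P$ has susceptibility at most $\chi$, then for every distribution $Q\ll P$ and all $w\ge0$,*

$$\sum_{j=1}^k w_j\,\mathrm{KL}(Q_j\,\|\,P_j)\le\chi\,\Delta(w)\,\mathrm{KL}(Q\,\|\,P).$$

All proofs are in the appendices.

## 3 Analysis

We first bound the error of $\theta^*_\beta$, then pass to finite samples, and finally show that the population bounds are tight.

### 3.1 Effect on loss

**Theorem 3.1.** *Let $\beta\in(0,\infty)^k$ and $B=\chi\Delta(\beta)$.*

*(i) If $\theta^*$ has susceptibility at most $\chi$, then*

$$\operatorname{err}(\theta^*_\beta)\le\frac{1-e^{-B}}{1-e^{-\delta(\beta)}}\,L^*\le\frac{\chi\Delta(\beta)}{\delta(\beta)}\,L^*.$$

*(ii) If $\theta^*$ and $\theta^*_\beta$ both have susceptibility at most $\chi$, then*

$$\sum_j\beta_j\operatorname{err}_j(\theta^*_\beta)\le\chi\Delta(\beta)\,L^*.$$

*(iii) If $\theta^*_\beta$ has susceptibility at most $\chi$, then*

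$$\sum_j\beta_j\operatorname{err}_j(\theta^*_\beta)\le\frac{B}{1-e^{-B}}\ \inf_{\theta\in\Theta}\sum_j\beta_j\operatorname{err}_j(\theta).$$

Part (i) improves (1) with no structural assumption, since treating $z$ as one site gives $B\le\|\beta\|_1<\infty$. The gain is greatest when $\chi$ and $\Delta$ are bounded. With a common penalty $\beta_j=b$, parts (i) and (ii) give, under their respective hypotheses,

$$\operatorname{err}(\theta^*_\beta)\le\frac{1-e^{-\chi\Delta b}}{1-e^{-b}}\,L^*\le\chi\Delta L^*,\qquad\qquad \sum_j\operatorname{err}_j(\theta^*_\beta)\le\chi\Delta L^*.\tag{4}$$

The second bound remains informative until $L^*$ reaches $k/(\chi\Delta)$. Part (iii) adds that the expected number of violations is within a factor $1+\chi\Delta b$ of the best in the family.

For unordered translation with independent latent words, every $b>0$ gives error at most $L^*$ and at most $2L^*$ wrong counts in expectation. By comparison, (1) gives about $100L^*$ at $b=0.01$. If $\theta^*$ is a linear chain as in Example 2.4, the error is at most $e^{2J}L^*$.

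The theorem rests on a two-sided estimate for a single example.

**Proposition 3.2.** *If $P$ has susceptibility at most $\chi$ and $B\ge\chi\Delta(\beta)$, then for every $y$,*

$$\frac{1-e^{-B}}{B}\,\mathbb E_P[V_\beta(z,y)]\ \le\ \ell_\beta(P,y)\ \le\ (1-e^{-B})\,\ell_\infty(P,y).\tag{5}$$

The proof of (1) uses only $\ell_\beta\le\ell_\infty$ for the comparator. In fact, relaxation shrinks the comparator's loss as well as the cost of a mistake. The same factor $1-e^{-B}$ appears on both sides of (5), and it cancels in part (ii).

### 3.2 Amount of data needed to learn

Theorem 3.1 holds for every data distribution, including an empirical one. For finite families, this gives a sample size that does not depend on the penalty.

**Corollary 3.3.** *Let $\Theta$ be finite, and let $\theta^*$ have susceptibility at most $\chi$. If $\hat\theta$ minimizes the empirical relaxed loss on $N$ independent examples, with any common penalty $b>0$, then*

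$$\mathbb E[\operatorname{err}(\hat\theta)]\le2\chi\Delta L^*+\frac{2\log|\Theta|}{N}.$$

### 3.3 Tightness

A *problem* consists of $\mathcal Z$, $f$, the projections, a model family and a data distribution with $0<L^*<\infty$. Our lower bounds use at most two inputs and two parameter values.

**Proposition 3.4.** *Fix positive integers $\chi,\Delta$ and a common penalty $b>0$. Over problems of sensitivity $\Delta$ whose models all have susceptibility at most $\chi$,*

$$\sup\frac{\operatorname{err}(\theta^*_\beta)}{L^*}=\frac{1-e^{-\chi\Delta b}}{1-e^{-b}},\qquad \sup\frac{\sum_j\operatorname{err}_j(\theta^*_\beta)}{L^*}=\chi\Delta.$$

One might hope that bounded degree and bounded interactions suffice, even when the walk sum (3) is unbounded. They do not.

**Theorem 3.5.** *Fix $d\ge3$ and $\rho\in(0,1)$. Consider problems with $\Delta=1$ whose models are pairwise, with maximum degree at most $d$ and edge strengths at most $\rho$. Let $\Gamma(b)$ be the supremum of $\operatorname{err}(\theta^*_\beta)/L^*$ over these problems at common penalty $b$.*

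*(i) If $(d-1)\rho<1$, then $\Gamma(b)\le\chi_{d,\rho}$ for all $b>0$. If also $\chi_{d,\rho}\ge9$, then*

$$\sup_{b>0}\Gamma(b)\ge\frac15\left\lfloor\frac{\chi_{d,\rho}}{4\log\chi_{d,\rho}}\right\rfloor.$$

*(ii) If $(d-1)\rho\ge1$, then $\Gamma(b)=1/(1-e^{-b})$ for all $b>0$.*

The boundary $(d-1)\rho=1$ is the uniqueness threshold of the Ising model on the $d$-regular tree.

## 4 Discussion

With equal penalties, the factor $1/b$ in (1) arises when the comparator violates many constraints together. The exact loss charges for such a failure once, while a weak relaxation charges for each violation. Bounded sensitivity and susceptibility limit this discrepancy.

Like (1), our results concern global minimizers and do not address how to find them. The bounds that are free of $\beta$ require comparable penalties, which is consistent with [17, Lemma 3.2], where all but one penalty are infinite. Some natural constraints, such as bigram counts, have sensitivity that grows with the vocabulary, and it would be useful to treat them more finely. We also leave open the logarithmic gap in Theorem 3.5(i).

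## A Proofs for Section 2

Write $P^g$ for the distribution proportional to $Pe^g$. We will often use the variational principle

$$\mathbb E_Q[g]-\mathrm{KL}(Q\,\|\,P)\le\log\mathbb E_P[e^g],\quad\text{with equality at }Q=P^g.\tag{6}$$

Let $\operatorname{Lip}(g)$ be the largest change in $g$ caused by changing one site. The first lemma is a form of Birkhoff's inequality [2]. We include the standard proof (see also [15]).

**Lemma A.1.** *For any distribution $\nu$ and real functions $g,h$ on a finite set,*

$$\big|\log\mathbb E_{\nu^h}[e^g]-\log\mathbb E_\nu[e^g]\big|\le\tanh\big(\operatorname{osc}(h)/4\big)\operatorname{osc}(g).$$

*Proof.* We may assume $K=e^{\operatorname{osc}(h)}>1$. For any $\mu$, the density $r=d\mu^h/d\mu$ has mean $1$ and lies in $[c,Kc]$, where $c=\min r$. Bounding the convex function $(r-1)_+$ by its chord gives

$$\mathrm{TV}(\mu^h,\mu)\le\frac{(Kc-1)(1-c)}{(K-1)c}=\frac{K+1-Kc-1/c}{K-1}\le\frac{\sqrt K-1}{\sqrt K+1}=\tanh\frac{\operatorname{osc}(h)}4.$$

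With $\mu_t=\nu^{tg}$, the difference in the lemma equals $\int_0^1(\mathbb E_{\mu_t^h}[g]-\mathbb E_{\mu_t}[g])\,dt$. The integrand has absolute value at most $\mathrm{TV}(\mu_t^h,\mu_t)\operatorname{osc}(g)$. □

**Lemma A.2.** *If $P$ has susceptibility at most $\chi$, then for every $g$, every site $i$, and all values $s,t$ of $z_i$ with positive probability,*

$$\big|\log\mathbb E_P[e^g\mid z_i=s]-\log\mathbb E_P[e^g\mid z_i=t]\big|\le\chi\operatorname{Lip}(g).$$

*Proof.* Fix the interactions $J_F$. For a set of sites $U$, let $\mathcal M(U)$ consist of all distributions of $z_U$ proportional to

$$\prod_{i\in U}u_i(z_i)\exp\Big(\sum_FJ_F(z_{F\cap U},\tau^F)\Big).$$

The weights $u_i\ge0$ are arbitrary. So are the frozen values $\tau^F$ on $F\setminus U$, which may differ from factor to factor. Each such distribution has a product set as its support.

Let $\chi_i(U)$ be the sum (3) restricted to walks inside $U$. With $U'=U\setminus\{i\}$,

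$$\chi_i(U)=1+\sum_{v\in U'}\rho_{iv}\,\chi_v(U').\tag{7}$$

We prove the lemma for all $P\in\mathcal M(U)$, with $\chi_i(U)$ in place of $\chi$, by induction on $|U|$. The case $|U|=1$ is immediate.

Put $\Lambda=\operatorname{Lip}(g)$ and $g'=g(t,\cdot)$. Let $P_s,P_t\in\mathcal M(U')$ be the laws of the other sites given $z_i=s$ and $z_i=t$. Since $|g(s,\cdot)-g'|\le\Lambda$, the quantity to be bounded is at most

$$\Lambda+\big|\log\mathbb E_{P_s}[e^{g'}]-\log\mathbb E_{P_t}[e^{g'}]\big|.\tag{8}$$

Pass from $P_s$ to $P_t$ by switching the frozen value of site $i$ from $s$ to $t$ in one factor $F\ni i$ at a time. Consecutive distributions have the form $\nu,\nu^h\in\mathcal M(U')$, where $h$ depends only on the sites in $W=F\cap U'$ and $\operatorname{osc}(h)\le D_{F,i}$. The function

$$G(z_W)=\log\mathbb E_\nu[e^{g'}\mid z_W]$$

is therefore unchanged if $\nu$ is replaced by $\nu^h$.

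Conditioning $\nu$ on the sites in $W\setminus\{v\}$ changes only unary weights. By the inductive hypothesis, changing site $v\in W$ thus changes $G$ by at most $\chi_v(U')\Lambda$. Since the support is a product set, $\operatorname{osc}(G)\le\Lambda\sum_{v\in W}\chi_v(U')$ on it. Lemma A.1, applied to the law of $z_W$, now gives

$$\big|\log\mathbb E_{\nu^h}[e^{g'}]-\log\mathbb E_\nu[e^{g'}]\big|\le\Lambda\tanh(D_{F,i}/4)\sum_{v\in F\cap U'}\chi_v(U').$$

Summing over $F\ni i$ and using (7) bounds (8) by $\chi_i(U)\Lambda$. □

*Proof of Proposition 2.5.* Discard values of zero unary weight, keeping the maps $a_{ij}$, so that $P$ has full support. By scaling $w$ and taking a limit, it suffices to show that $\gamma=\chi\Delta(w)<1$ implies

$$\Phi(Q)\stackrel{\text{def}}{=}\sum_jw_j\mathrm{KL}(Q_j\,\|\,P_j)-\mathrm{KL}(Q\,\|\,P)\le0.$$

As $\Phi$ is continuous, we may take $Q=P^g$ with $\mathbb E_P[e^g]=1$. We use an alternating maximization of Blahut–Arimoto type [3]. Define

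$$g_j=\log\mathbb E_P[e^g\mid a_j],\qquad \tilde g=\sum_jw_jg_j,\qquad \tilde Q=P^{\tilde g}.$$

Since $e^{g_j}=dQ_j/dP_j$,

$$\Phi(Q)=\mathbb E_Q[\tilde g]-\mathrm{KL}(Q\,\|\,P)\overset{(a)}{\le}\mathbb E_{\tilde Q}[\tilde g]-\mathrm{KL}(\tilde Q\,\|\,P)\overset{(b)}{\le}\Phi(\tilde Q).$$

Step (a) is (6). Step (b) is (6) applied to each view, using $\mathbb E_P[e^{g_j}]=1$.

Next, suppose $z,z'$ differ only at site $i$. If $j$ does not separate $z_i,z_i'$, then $g_j(z)=g_j(z')$. Otherwise, let $P'$ be $P$ conditioned on the classes $a_{vj}$ of all sites $v\ne i$ being those of $z$. This conditions on a product set, so $P'$ has susceptibility at most $\chi$. Both $e^{g_j(z)}$ and $e^{g_j(z')}$ are convex combinations of the conditional means of $e^g$ under $P'$ given the value of site $i$. Lemma A.2 gives $|g_j(z)-g_j(z')|\le\chi\operatorname{Lip}(g)$. Summing over the separating constraints yields

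$$\operatorname{Lip}(\tilde g)\le\gamma\operatorname{Lip}(g).$$

Now iterate $Q\mapsto\tilde Q$. Normalization does not affect Lipschitz constants, so the oscillation of the log-density tends to zero and the iterates converge to $P$. Since $\Phi$ never decreases, $\Phi(Q)\le\Phi(P)=0$. □

## B Proofs for Section 3

### B.1 Effect on loss

*Proof of Proposition 3.2.* We suppress the arguments $(P,y)$. For the lower bound, put $w=\beta/B$ and $Q=P^{-V_\beta}$. Then

$$\begin{aligned}
\ell_\beta&\overset{(a)}{=}\mathrm{KL}(Q\,\|\,P)+\mathbb E_Q[V_\beta]\\
&\overset{(b)}{\ge}\sum_jw_j\Big(\mathrm{KL}(Q_j\,\|\,P_j)+B\,Q[\neg\mathbb S_j]\Big)\\
&\overset{(c)}{\ge}-\sum_jw_j\log\Big(1-(1-e^{-B})P[\neg\mathbb S_j]\Big)\\
&\ge\frac{1-e^{-B}}B\sum_j\beta_jP[\neg\mathbb S_j].
\end{aligned}$$

Step (a) is the equality case of (6). Step (b) is Proposition 2.5, as $\chi\Delta(w)\le1$. Step (c) applies (6) to $-B(1-\mathbb S_j)$, which is a function of the view $a_j$.

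For the upper bound, we may assume $\ell_\infty<\infty$. Now let $Q=P[\,\cdot\mid\mathbb S]$, so that $\mathrm{KL}(Q\,\|\,P)=\ell_\infty$. We reveal the views at random times and track the remaining relative entropy, as in localization arguments [8].

For $R\subseteq\{1,\dots,k\}$, let $a_R=(a_j)_{j\in R}$, and let $K(R)$ be the relative entropy of the law of $a_R$ under $Q$ with respect to its law under $P$. Fixing $a_R$ restricts $z$ to a product set. Proposition 2.5 therefore applies to $P[\,\cdot\mid a_R]$ and $Q[\,\cdot\mid a_R]$ with weights $\beta$. Averaging over $a_R\sim Q$ and using the chain rule on both sides gives

$$\sum_j\beta_j\big(K(R\cup\{j\})-K(R)\big)\le B\big(\ell_\infty-K(R)\big).\tag{9}$$

Let each $j$ arrive at an independent exponential time of rate $\beta_j$. Let $R_t$ be the set that has arrived by time $t$, and put $\kappa(t)=\mathbb E[K(R_t)]$. Then $\kappa(0)=0$, and $\kappa'(t)$ is the expectation of the left side of (9) at $R=R_t$. Hence $\kappa'\le B(\ell_\infty-\kappa)$, so $e^{Bt}(\ell_\infty-\kappa(t))$ is non-decreasing. This gives $\kappa(1)\le(1-e^{-B})\ell_\infty$.

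Finally, write $\mathbb S_R=\prod_{j\in R}\mathbb S_j$. We have

$$\ell_\beta\overset{(d)}{=}-\log\mathbb E_{R_1}\big[P[\mathbb S_{R_1}]\big]\overset{(e)}{\le}\mathbb E_{R_1}\big[-\log P[\mathbb S_{R_1}]\big]\overset{(f)}{\le}\kappa(1).$$

For (d), note that $e^{-V_\beta(z,y)}$ is the probability that no constraint violated by $z$ has arrived by time $1$. Step (e) is Jensen's inequality. Step (f) is data processing, because $\mathbb S_R$ is a function of $a_R$ and $Q[\mathbb S_R]=1$. □

*Proof of Theorem 3.1.* If $\theta^*$ has susceptibility at most $\chi$, the optimality of $\theta^*_\beta$ and the upper bound in (5) give

$$\mathcal L_\beta(\theta^*_\beta)\le\mathcal L_\beta(\theta^*)\le(1-e^{-B})L^*.\tag{10}$$

Since $L^*<\infty$, the output $y$ is almost surely a value of $f$. Thus $V_\beta\ge\delta(\beta)(1-\mathbb S)$. As in [17], every $P$ then satisfies

$$\ell_\beta(P,y)\ge-\log\Big(1-(1-e^{-\delta(\beta)})P[\neg\mathbb S]\Big)\ge(1-e^{-\delta(\beta)})P[\neg\mathbb S].$$

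Taking expectations at $\theta^*_\beta$ and using (10) proves the first inequality in (i). The second holds because $(1-e^{-t})/t$ is decreasing and $B\ge\delta(\beta)$.

If $\theta^*_\beta$ has susceptibility at most $\chi$, the lower bound in (5) gives

$$\frac{1-e^{-B}}B\sum_j\beta_j\operatorname{err}_j(\theta^*_\beta)\le\mathcal L_\beta(\theta^*_\beta).\tag{11}$$

Combining (10) and (11) proves (ii). For (iii), combine (11) with $\mathcal L_\beta(\theta^*_\beta)\le\mathcal L_\beta(\theta)\le\sum_j\beta_j\operatorname{err}_j(\theta)$, where the last step is Jensen's inequality. □

The optimality of $\theta^*$ was not used. Any parameter of susceptibility at most $\chi$ can replace it, with its own expected exact loss in place of $L^*$.

### B.2 Amount of data needed to learn

*Proof of Corollary 3.3.* Let $\widehat{\operatorname{err}}$ denote the error under the empirical distribution. Apply Theorem 3.1(i) to that distribution with comparator $\theta^*$, and take expectations. This gives $\mathbb E[\widehat{\operatorname{err}}(\hat\theta)]\le\chi\Delta L^*$.

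Put $c=1-1/e$. Since $e^{-t}\le1-ct$ on $[0,1]$, each fixed $\theta$ satisfies

$$\mathbb E\exp\big(N(c\operatorname{err}(\theta)-\widehat{\operatorname{err}}(\theta))\big)\le1.$$

Summing over $\Theta$ and applying Jensen's inequality gives $\mathbb E[c\operatorname{err}(\hat\theta)-\widehat{\operatorname{err}}(\hat\theta)]\le(\log|\Theta|)/N$. The claim follows from $1/c<2$. □

### B.3 Tightness

The following lemma turns a single distribution with a large ratio $\ell_\beta/\ell_\infty$ into a hard problem.

**Lemma B.1.** *Fix a common penalty $b$. Let $P$ have the form (2), let $0<\ell_\infty(P,y)<\infty$, and suppose*

$$0<c<\frac{\ell_\beta(P,y)}{(1-e^{-b})\,\ell_\infty(P,y)}.$$

*Add one isolated binary site $z_0$, append it to the output, and give it its own constraint. On the enlarged space there is a problem with $\operatorname{err}(\theta^*_\beta)\ge cL^*$ whose models all have the same interactions as $P$. The sensitivity is unchanged.*

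*Proof.* Only the new constraint depends on $z_0$, and it depends on no other site, so $\Delta$ is unchanged. Choose $z^\circ$ with $f(z^\circ)=y$. Take inputs $x_1,x_2$ with probabilities $\epsilon,1-\epsilon$, both with output $(0,y)$. Put $t=c\epsilon\ell_\infty/(1-\epsilon)$, and define two models:

| | on $x_1$ | on $x_2$ |
|---|---|---|
| $\theta_0$ | $z_0=0$, $z\sim P$ | $z_0=0$, $z=z^\circ$ |
| $\theta_1$ | $z_0=0$, $z=z^\circ$ | $z_0\sim\mathrm{Bernoulli}(t)$, $z=z^\circ$ |

All four distributions arise by choosing unary weights. We have $\mathcal L_\beta(\theta_0)=\epsilon\ell_\beta$, whereas

$$\mathcal L_\beta(\theta_1)=-(1-\epsilon)\log\big(1-(1-e^{-b})t\big)=(1-e^{-b})\,c\epsilon\ell_\infty+O(\epsilon^2).$$

For small $\epsilon$, the unique relaxed minimizer is therefore $\theta_1$. Its error is $c\epsilon\ell_\infty$, while $0<L^*\le\epsilon\ell_\infty$. □

*Proof of Proposition 3.4.* The upper bounds are (4). For the lower bounds, take $\chi$ binary sites on a path, with interactions $M\,\mathbb I[z_i=z_{i+1}]$. Give the first site unary weights $(1-t,t)$ and the others weights $(1,1)$. Exactly $\chi$ self-avoiding walks leave each site, each of weight at most $1$, so the susceptibility is at most $\chi$.

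Let $f$ be the identity, repeat each coordinate projection $\Delta$ times, and take $y=(0,\dots,0)$. As $M\to\infty$, the distribution converges to all zeros with probability $1-t$ and all ones with probability $t$. Hence

$$\ell_\beta\to-\log\big(1-(1-e^{-\chi\Delta b})t\big),\qquad \ell_\infty\to-\log(1-t),\qquad \sum_jP[\neg\mathbb S_j]\to\chi\Delta t.$$

Now let $t\to0$. Lemma B.1 gives the first claim. The family consisting of this one model gives the second. □

*Proof of Theorem 3.5.* Both upper bounds follow from Theorem 3.1(i) and Example 2.4. For the lower bounds we use two classical facts:

- Finite $d$-regular graphs of arbitrarily large girth exist [9].
- In a zero-field Ising model with non-negative couplings, each correlation $\mathbb E[\sigma_u\sigma_v]$ is non-negative and non-decreasing in every coupling [13].

Take a $d$-regular graph with $m$ vertices and girth greater than $2r$. Draw $\sigma\in\{\pm1\}^m$ with probability proportional to $\exp(J\sum_{\{u,v\}}\sigma_u\sigma_v)$, where the sum is over edges and $\tanh J=\rho$. Each edge has $D_{F,i}=4J$, and so has strength $\rho$. Deleting all edges outside a shortest path shows that $\mathbb E[\sigma_u\sigma_v]\ge\rho^{\operatorname{dist}(u,v)}$. Therefore

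$$\bar\chi\stackrel{\text{def}}{=}\frac1m\sum_{u,v}\mathbb E[\sigma_u\sigma_v]\ge1+\sum_{l=1}^rd(d-1)^{l-1}\rho^l.\tag{12}$$

Fix $k$. A *batch* consists of $k^m$ independent copies of this model, one for each assignment of colors $1,\dots,k$ to the vertices. Let $P$ be the law of $N$ independent batches, and let $M_j$ be the sum of all spins of color $j$. Set $f(z)=(\mathbb I[M_j>0])_{j\le k}$, use the coordinate projections, and take $y=(1,\dots,1)$. Each site has one color, so $\Delta=1$. The graph of $P$ is still $d$-regular.

Each $M_j$ has mean zero. Summing over colorings, and treating equal and distinct vertices separately, gives

$$\operatorname{Cov}(M_j,M_l)=Nk^m\Big(\frac mk\,\mathbb I[j=l]+\frac{m(\bar\chi-1)}{k^2}\Big)=Nmk^{m-1}\big(\mathbb I[j=l]+\lambda^2\big),$$

where $\lambda=\sqrt{(\bar\chi-1)/k}$. By the central limit theorem, as $N\to\infty$,

$$(\mathbb S_j)_{j\le k}\ \text{ converges in law to }\ \big(\mathbb I[\xi_j+\lambda\xi>0]\big)_{j\le k},\tag{13}$$

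where $\xi,\xi_1,\dots,\xi_k$ are independent standard Gaussians. The limit gives positive probability to the all-ones vector, so $\ell_\beta$ and $\ell_\infty$ converge to their values under this law.

For (ii), the right side of (12) diverges as $r\to\infty$, so $\lambda\to\infty$ for fixed $k$. The law in (13) then tends to all ones or all zeros, each with probability $1/2$. Letting $N\to\infty$ and then $r\to\infty$, we get

$$\frac{\ell_\beta}{\ell_\infty}\to\frac{\log2-\log(1+e^{-kb})}{\log2}.$$

This tends to $1$ as $k\to\infty$. Lemma B.1 gives $\Gamma(b)\ge1/(1-e^{-b})$.

For (i), write $\chi=\chi_{d,\rho}\ge9$ and take $k=\lfloor\chi/(4\log\chi)\rfloor\ge1$. By (12), we can choose $r$ with $\bar\chi\ge\chi-1$. Then $\lambda^2\ge(\chi-2)/k\ge3\log\chi$. Under the limit law in (13), all constraints hold with probability at least

$$\mathbb P[\xi\ge1]\,\big(1-ke^{-\lambda^2/2}\big)\ge0.15\,(1-\chi^{-1/2})\ge0.1,$$

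and the expected number of violations is $k/2$. Since $2\log10<5$, we can fix $N$ so large that $\sum_jP[\neg\mathbb S_j]/\ell_\infty>k/5$. As $b\to0$, we have $\ell_\beta/(1-e^{-b})\to\sum_jP[\neg\mathbb S_j]$. Lemma B.1 therefore gives $\Gamma(b)\ge k/5$ for all sufficiently small $b$. □
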